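# Manipulation-Proof Search Engine Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

External estimates of corpus size are meant to replace the figures that search engines announce about themselves. Yet the estimators that correct for "degree mismatch" take the engine's answers on trust, and an engine can inflate them simply by withholding results. We determine the cost of removing this trust. In our model the engine fixes its corpus in advance and may then return any of its matching documents, adaptively. Whether a document matches a query can be checked from its content.

Consider a pool of $N$ queries, documents that match at most $L$ of them, and result pages of constant size. If results can be read past the first page, then $\tilde O(N/n+(L/C)^2)$ queries distinguish an honest engine whose first pages cover $n$ documents from *any* engine holding $n/C$ documents, for $C$ bounded away from 1. We prove a matching lower bound for pages of size one, $N\ge2n$ and $n\ge L^{20}$, on instances where a trusting estimator needs only $O(N/n+L)$ queries. With first pages alone, $\Omega(n/L)$ queries can be necessary.

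Finally, for any finite query language with paging, an estimator that works for all honest engines with at most $n$ documents can be replaced by a manipulation-proof one. The error grows by a constant factor. The cost is squared, up to logarithms and factors polynomial in the page size, query length and inverse accuracy.

## 1 Introduction

**Background.** Corpus size is a quantity on which search engines have competed, and their claims about it have been disputed [6]. A line of work starting with Bharat and Broder [4] therefore estimates it through the public interface, with the aim of providing an objective benchmark. This aim requires more than statistical accuracy. Every observation comes from the party being measured, which sees the queries and has an interest in the outcome.

**Problem statement.** An engine can always look smaller than it is, by hiding part of its corpus. The question is whether it can look larger. We call an estimator *manipulation-proof* if it is accurate on honest engines and no strategy makes it substantially overestimate the number of documents the engine holds. The honest engine is an ordinary one: it ranks results as it likes and does nothing to assist the measurement.

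**State of the art.** Pool-based estimators draw queries from a pool of size $N$ and weight each result by an inverse degree. Broder et al. [5] use the *predicted* degree, which is the number of pool queries that the document's content matches. Withholding can only decrease their estimate. However, it may be too low by a factor of $L$, the largest predicted degree, because a document is not returned on every query it matches.

Bar-Yossef and Gurevich [1] identified and removed this degree mismatch. Their estimator, SumEst, submits random predicted queries of a sampled document until the document reappears. It is unbiased for the number $n$ of documents covered by the pool. For a constant result limit, it spends $O(N/n+L)$ queries per sample [1, Theorem 7.4].

**The withholding problem.** The correction rewards absence: the less often a document reappears, the more it counts. An engine that returns a document on one query, and withholds it on its other queries, is credited with degree 1 whatever the real degree is. This can inflate SumEst by a factor of up to $L$. So one of the two estimators is inaccurate and the other can be manipulated. We ask whether this conflict is inherent.

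**Our contributions.** The answer depends on access to deep results.

1. *With first pages alone, the conflict is inherent* (Theorem 6.2). For pages of size one and $L=\Theta(\log^2 n)$, there are instances on which SumEst needs $O(\log^2 n)$ queries, while ruling out inflation by a factor of two needs $\Omega(n/\log^2 n)$.

2. *With paging, it can be resolved* (Theorem 5.2). For pages of constant size and $C$ bounded away from 1, inflation by a factor $C$ can be ruled out with $\tilde O(N/n+(L/C)^2)$ queries, whatever the honest ranking. This also gives a manipulation-proof estimator that loses only an $\varepsilon$ fraction of the covered corpus.

3. *This trade-off is optimal* up to logarithms, for pages of size one, $N\ge2n$ and $n\ge L^{20}$ (Theorem 6.1). Removing trust leaves the pool term $N/n$ unchanged and squares the mismatch term $L$.

4. *A quadratic overhead suffices beyond pools* (Theorem 7.1). For any finite query language with paging, an estimator that works on all honest engines with at most $n$ documents can be replaced by a manipulation-proof one. The cost is roughly squared and the error grows by a constant factor.

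The main idea is to stop estimating degrees. We pair queries with distinct documents by a random greedy matching, and estimate the number of paired queries. The engine controls what we see of a query's neighbors, but a document's neighbors can be read from its content. Because of this asymmetry, the fact that a query is paired has a proof consisting only of documents that were *returned*.

## 2 Related work

Pool-based sampling and estimation were developed in [4, 2, 5, 1], and pool-free methods in [2, 17]. Geometric estimation of inverse degrees goes back to Karp, Luby and Madras [11]. These works assume truthful answers. Zhang, Zhang and Das [16] study an engine that alters its answers to conceal aggregates. Our engine wants to exaggerate them, and we take the side of the estimator.

The closest guarantee to ours is that of the set lower bound protocol of Goldwasser and Sipser [8]. There the honest prover cooperates by finding an element with a prescribed hash value, which an ordinary search interface does not do. In testing with online erasures [10], an adversary also reacts to queries, but its erasures are limited in number and visible to the tester.

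Stockmeyer [14] and Ron and Tsur [13] study set size estimation with restricted queries and a truthful oracle. Section 7 borrows the device of hiding a set behind a sparse background from the lower bounds in [13], and combines it with a net argument in the style of [9].

Local simulation of greedy matching is due to Nguyen and Onak [12], and was sharpened by Yoshida, Yamamoto and Ito [15] and by Behnezhad [3]. We use Behnezhad's bound. Our soundness lemma is related to the monotonicity of stable matchings under the addition of agents to one side [7].

## 3 Framework for manipulation-proof measurements

| Notation | Meaning |
|---|---|
| $\mathcal U$, $\mathcal D$ | The universe of possible documents, and the corpus. |
| $k$ | The number of results on a full page. |
| $\mathcal P$, $N$ | The query pool and its size. |
| $L$ | Bound on the number of pool queries a document matches. |
| $\mathcal D_V$ | Documents on the first page of some pool query. |

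Table 1: Notation used in Section 3.

### 3.1 Search engines

The universe $\mathcal U$ is finite. We identify a query $q$ with the set of documents in $\mathcal U$ that match it.

**Definition 3.1 (Engines).** *An* honest engine *with corpus $\mathcal D\subseteq\mathcal U$ has, for each query $q$, an arbitrary fixed ordering of $\mathcal D\cap q$, cut into pages of $k$ results. Pages past the end are empty.*

*A* strategic engine *with corpus $\mathcal D$ answers each request for a page of $q$ with any sequence of at most $k$ documents from $\mathcal D\cap q$. Its choices may be randomized and may depend on the whole interaction.*

The pages of a query are read in order, and no hit counts are reported. Each page counts as one query. The *query cost* of an algorithm is the expected number of pages it reads from an honest engine.

### 3.2 Size tests

In Sections 5 and 6, the available queries form a pool $\mathcal P$ of size $N\ge2$, and every document in $\mathcal U$ matches at most $L$ of them. For an honest engine, $|\mathcal D_V|$ is the quantity that SumEst estimates.

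**Definition 3.2 (Size test).** *Let $C>1$. An* $(n,C)$-test *is a randomized algorithm that accepts*

1. *with probability at least $0.9$, every honest engine with $|\mathcal D_V|\ge n$;*
2. *with probability at most $0.1$, every strategic engine with $|\mathcal D|\le n/C$.*

### 3.3 Assumptions

**Fixed corpus.** The corpus is chosen before the algorithm tosses its coins, and the engine cannot create or acquire documents during the measurement. Without this assumption there is no size to measure. Our algorithms remain sound if the engine sees all the coins once the corpus is fixed.

**Checkable matches.** A returned document reveals exactly which queries it matches. For honest engines, the degree mismatch we treat is therefore the one caused by overflowing queries, and not the one caused by parsing differences.

**Paging.** Unlike [1], we allow reading past the first page. Theorem 6.2 shows that some such access is necessary. Our algorithms use it only to list a bounded number of matches of a query. If documents have distinct $d$-bit URLs and queries can be restricted to a URL prefix, a depth-first search over prefixes does this with first pages alone, at $O(d)$ queries per document.

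## 4 Estimation by matching

### 4.1 The greedy matching

Fix a list of queries $q_1,\dots,q_M$, possibly with repetitions, and an integer $\Lambda\ge1$. Let $\deg(x)=|\{i:x\in q_i\}|$, which can be computed from the content of $x$. Call an index $i$ *heavy* if $|\mathcal D\cap q_i|\ge\Lambda$, and *light* otherwise. Let $G$ be the bipartite graph that joins each light index $i$ to the documents in $\mathcal D\cap q_i$.

Give every pair $(i,x)$ an independent uniform *rank* $\rho(i,x)\in(0,1)$. Scan the edges of $G$ by increasing rank, and keep an edge if it is disjoint from those already kept. A vertex is *taken before $t$* if a kept edge of rank below $t$ covers it, and *free at $t$* otherwise. It is *taken* if it is taken before 1. Define

$$W=\{i:\ i\text{ is heavy or taken}\}.$$

This set depends on the corpus, the list and the ranks. It does not depend on the engine's answers. Let $\nu$ be the maximum matching size of $G$, and let $w^*$ be $\nu$ plus the number of heavy indices.

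**Proposition 4.1.**

1. $|W|\le|\mathcal D|+\frac1\Lambda\sum_{x\in\mathcal D}\deg(x)$.
2. *If $q_i$ contains a document of $\mathcal D$ that is not taken, then $i\in W$.*
3. $|W|\ge w^*/2$.

*Proof.* Taken indices are paired with distinct documents, and each heavy index contributes at least $\Lambda$ to the sum of degrees. This gives (1). Parts (2) and (3) hold because the kept edges form a maximal matching of $G$. □

### 4.2 Certifying membership in $W$

The following functions try to prove that $i\in W$. Each list is read at most once per call to `certify`.

```
Function 1  list(i)
  read up to ⌈Λ/k⌉ pages of q_i, stopping at a page that is not full
  return the set of documents read

Function 2  queryTaken(i, t)
  for x ∈ list(i) with ρ(i,x) < t, by increasing rank do
    if not docTaken(x, ρ(i,x)) then return true
  return false

Function 3  docTaken(x, t)
  for j with x ∈ q_j and ρ(j,x) < t, by increasing rank do
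    if |list(j)| < Λ and not queryTaken(j, ρ(j,x)) then return true
  return false

Function 4  certify(i)
  if |list(i)| ≥ Λ then return true
  return queryTaken(i, 1)
```

In Function 3 the indices $j$ come from the content of $x$, and the recursive call is made only if $|\mathtt{list}(j)|<\Lambda$. The recursion terminates because ranks decrease.

**Lemma 4.2 (Soundness).** *Against any strategic engine, `certify`$(i)$ returns true only if $i\in W$. Against an honest engine, it returns true if and only if $i\in W$.*

*Proof.* We prove two claims together, by induction over the recursion.

(a) If $i$ is light and `queryTaken`$(i,t)$ returns true, then $i$ is taken before $t$.

(b) If `docTaken`$(x,t)$ returns false, then $x$ is free at $t$.

For (a), the engine has shown a document $x\in\mathcal D\cap q_i$ with $\rho(i,x)<t$ on which `docTaken` returned false. By (b), $x$ is free at $\rho(i,x)$. So either $i$ was taken earlier, or the edge $(i,x)$ is kept.

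For (b), consider any edge $(j,x)$ of $G$ with rank below $t$. The loop examined $j$. Since $j$ is light, the engine could not show $\Lambda$ matches of $q_j$. Hence `queryTaken`$(j,\rho(j,x))$ was called and returned true. By (a), $j$ is taken before $\rho(j,x)$, so this edge is not kept. Thus $x$ is free at $t$.

If `certify`$(i)$ succeeds for a light $i$, then $i$ is taken, by (a). This proves the first statement.

An honest engine shows at least $\Lambda$ documents for each heavy index and all matches for each light one. The recursion then runs on $G$ itself. The kept edge at a vertex, if there is one, is its lowest-ranked edge whose other endpoint is free at that rank. By induction, both functions return the correct answers. □

### 4.3 Analysis

The same recursion can be run on any graph $\Gamma$ with independent uniform edge ranks. To evaluate $\mathrm{taken}(u,t)$, scan the edges $e=\{u,u'\}$ of rank below $t$ in increasing order. For each, make the *call along $e$*, namely $\mathrm{taken}(u',\rho(e))$. Return true as soon as a call returns false, and return false if none does.

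Let $Q_\Gamma(e)$ be the number of vertices $u$ for which evaluating $\mathrm{taken}(u,1)$ leads to a call along $e$. We use the per-edge bound from which Behnezhad derives his average query bound.

**Theorem 4.3 (Behnezhad [3, Section 3]).** *If $\Gamma$ has $v$ vertices, then $\mathbb E\,Q_\Gamma(e)=O(\log v)$ for every edge $e$.*

This does not account for heavy indices, which are absent from $G$ but are still examined by `docTaken`. The next lemma does. Let $\mathrm{cost}(i)$ be the number of pages that `certify`$(i)$ reads from an honest engine, and let $\eta$ be the number of heavy indices.

**Lemma 4.4.** *With expectations over the ranks,*

$$\sum_{i=1}^M\mathbb E[\mathrm{cost}(i)-1]\le\Lambda\eta+O\big(\Lambda\log(M+|\mathcal D|)\big)\Big(|E(G)|+\mathbb E\sum_{x\text{ taken}}\deg(x)\Big).$$

*Proof.* Write $v=M+|\mathcal D|$. The initial calls `list`$(i)$ cost at most $M+\Lambda\eta+|E(G)|$ in total. Every other list costs at most $\Lambda$, and is read when `docTaken` examines some pair $(j,x)$. So it suffices to count, for each pair, the starting indices whose runs examine it.

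If $j$ is light, examining the pair makes a call along an edge of $G$. By Theorem 4.3, these pairs contribute $O(|E(G)|\log v)$.

For heavy $j$, let $G_t$ be the subgraph of $G$ induced by the vertices free at $t$. We use two facts about it.

*First fact.* Calls correspond to walks from the starting vertex with decreasing ranks, in which each vertex is free at the rank of its outgoing edge. All edges of $G_t$ have rank at least $t$. So a walk of this kind that ends with an edge of $G_t$ lies entirely in $G_t$. Also, the greedy process after time $t$ is the greedy process on $G_t$. Hence $Q_G(e)=Q_{G_t}(e)$ for $e\in G_t$.

Condition on the edges of rank below $t$ and on their ranks. This determines $G_t$ and leaves its edges in uniformly random order. By Theorem 4.3, the conditional expectation of $Q_G(e)$ is $O(\log v)$ for every $e\in G_t$.

*Second fact.* Let $a_e(t)$ be the probability that both endpoints of $e$ are free at $t$ in the process on $G-e$. Then

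$$\Pr[e\text{ is kept}]=\int_0^1a_e(t)\,dt,\qquad \Pr[e\in G_t]=(1-t)\,a_e(t).$$

Summing over the edges at a document $x$ gives

$$\int_0^1\mathbb E\deg_{G_t}(x)\,dt\le\Pr[x\text{ is taken}].$$

Now let $j$ be heavy, with $x\in\mathcal D\cap q_j$ and $\rho(j,x)=t$. This rank is independent of the ranks in $G$. A run examines $(j,x)$ only if $x$ is free at $t$ and is called along an edge $e$ of rank above $t$. The caller is free at $\rho(e)$, so $e\in G_t$. By the two facts, the expected number of runs that examine $(j,x)$ is at most

$$O(\log v)\int_0^1\mathbb E\deg_{G_t}(x)\,dt\le O(\log v)\Pr[x\text{ is taken}].$$

There are at most $\deg(x)$ such indices $j$ for each $x$, and the lemma follows. □

## 5 Manipulation-proof estimator for corpus size

### 5.1 A threshold test

For $w>0$ and $0<\varepsilon\le1$, the following function compares $|W|$ with $w$.

```
Function 5  thresholdTest(w, ε)
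  if w > M then reject
  τ := ⌈800·M/(ε²w)⌉ ;  s := ⌈(1+ε/2)·τw/M⌉
  run certify on up to τ independent uniform indices, with the same ranks
  accept as soon as s calls succeed; otherwise reject
```

**Lemma 5.1.** *Condition on the ranks. If $|W|\le w$, every strategic engine is accepted with probability at most $0.01$. If $|W|\ge(1+\varepsilon)w$, an honest engine is accepted with probability at least $0.99$.*

*Averaged over the ranks, the query cost on any honest engine is*

$$O\Big(\varepsilon^{-2}\big(M/w+\Lambda(\Lambda+\Delta)\log(M+|\mathcal D|)\big)\Big),\qquad\text{where }\Delta=\max_{x\in\mathcal D}\deg(x).$$

*Proof.* Assume $w\le M$ and put $z=\tau w/M\ge800/\varepsilon^2$. In the first case, Lemma 4.2 shows that the number of successes in $\tau$ trials is dominated by a binomial variable of mean $z$. In the second case it dominates one of mean $(1+\varepsilon)z$. An error requires a deviation of $\varepsilon z/2$. By Chebyshev's inequality, this has probability at most $8/(\varepsilon^2z)\le0.01$.

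The endpoints of a maximum matching cover all edges of $G$, so $|E(G)|\le\nu(\Lambda+\Delta)$. Also, at most $\nu$ documents are taken. Lemma 4.4 therefore gives

$$\sum_i\mathbb E[\mathrm{cost}(i)-1]=O\big(w^*\Lambda(\Lambda+\Delta)\log(M+|\mathcal D|)\big).$$

If $w^*=0$, every trial costs 1. Otherwise, for every choice of ranks, the expected number of trials is at most $sM/|W|\le2sM/w^*$. By Wald's identity, the total cost is at most

$$\tau+\frac{2s}{w^*}\sum_i\mathbb E[\mathrm{cost}(i)-1].$$

Since $s=O(\varepsilon^{-2})$, this is the stated bound. □

### 5.2 The size test

**Theorem 5.2.** *Let $1<C\le\max(n,32k)$ and $\varepsilon=\min\{1/3,(C-1)/5\}$. With paging, there is an $(n,C)$-test whose query cost on every honest engine is at most*

$$(k/\varepsilon)^{O(1)}\left(\frac Nn+\Big(1+\frac LC\Big)^2\log^2(N+|\mathcal D|)\right).$$

*Proof.* For small $C$ we replicate the pool, and for large $C$ we subsample it.

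**Case $C\le32k$.** Let the list consist of $K=\lceil k/\varepsilon\rceil$ copies of the pool. Put

$$\Lambda=\lceil KL/\varepsilon\rceil,\qquad r=\frac n{1+5\varepsilon}\ge\frac nC,\qquad w=(1+\varepsilon)r,$$

and run `thresholdTest`$(w,\varepsilon)$.

All degrees are at most $KL$. So if $|\mathcal D|\le r$, Proposition 4.1(1) gives $|W|\le w$.

Suppose the engine is honest and $|\mathcal D_V|\ge n$. If at least $\varepsilon n$ documents of $\mathcal D_V$ are not taken, they appear on the first pages of at least $\varepsilon n/k$ pool queries. These queries have at least $n$ copies in the list, and all of them lie in $W$ by Proposition 4.1(2). Otherwise, at least $(1-\varepsilon)n$ documents are taken. In both cases,

$$|W|\ge(1-\varepsilon)(1+5\varepsilon)r\ge(1+\varepsilon)^2r=(1+\varepsilon)w,$$

where the second inequality uses $\varepsilon\le1/3$. Lemma 5.1 gives correctness. It also gives the cost bound, since $L\le32k\cdot L/C$.

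**Case $C>32k$.** Put $r=n/C\ge1$ and $\theta=32k/C$. Include each pool query in the list independently with probability $\theta$. Set $\Lambda=\lceil50\theta L\rceil$ and run `thresholdTest`$(2r,1)$.

If $|\mathcal D|\le r$, the sum of degrees has expectation at most $r\theta L$. By Markov's inequality and Proposition 4.1(1), $|W|\le2r$ with probability at least $0.98$.

Suppose the engine is honest and $|\mathcal D_V|\ge n$. Assign each document of $\mathcal D_V$ to one query on whose first page it appears. At least $n/k$ queries receive a document, so there is a matching of that size between the pool and $\mathcal D$.

In expectation, at least $32r$ of its queries enter the list. By the Chernoff bound, at least $16r$ do so with probability at least $1-e^{-4}>0.98$. Each of them is heavy or contributes its edge to a matching in $G$. Hence $w^*\ge16r$, and $|W|\ge8r$ by Proposition 4.1(3).

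Correctness again follows from Lemma 5.1. For the cost, use $\mathbb EM/r=32kN/n$ and $\Lambda=O(1+kL/C)$. The Chernoff bound and a union bound over documents give $\mathbb E\Delta=O(\theta L+\log(N+|\mathcal D|))$. □

**Corollary 5.3.** *For $0<\varepsilon\le1$ there is an estimator, using paging and no prior bound on the corpus size, whose output $Z$ has the following properties.*

1. *Against every strategic engine, $Z\le|\mathcal D|$ with probability at least $0.9$.*
2. *Against every honest engine with $\mathcal D_V\ne\emptyset$, $Z\ge|\mathcal D_V|/(1+\varepsilon)^2$ with probability at least $0.9$. The query cost is*
$$\big(N/|\mathcal D_V|+L^2\big)\cdot\mathrm{poly}\big(k,1/\varepsilon,\log(N+|\mathcal D|)\big).$$

*Proof.* Let $n_j=kN(1+\varepsilon)^{-j}$ for $j=0,1,\dots$, ending with the first $n_j\le1$. Run the $(n_j,1+\varepsilon)$-tests in order. Amplify each by a majority over repetitions with fresh coins, so that the error probabilities sum to at most $0.1$. Amplification is valid against strategic engines because the guarantee of each repetition holds conditionally on the past.

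Output $n_j/(1+\varepsilon)$ at the first acceptance, or 0 if there is none. Both bounds on $Z$ follow from Definition 3.2. Once $n_j\le|\mathcal D_V|$, each test ends the search with probability at least $0.9$, while the cost bound at most doubles from one test to the next. The remaining expected costs therefore form a convergent geometric series. □

## 6 Lower bounds

In this section $k=1$, and $n\ge4$ is an integer. A document consists of an identifier in $\{1,\dots,2n\}$ and a set of at most $L$ pool queries that it matches.

Given an $(n,C)$-test, let $R$ be its largest query cost over honest engines with $n\le|\mathcal D_V|\le|\mathcal D|\le2n$, and put $T=10R$. By Markov's inequality, the test accepts each such engine within $T$ queries with probability at least $0.8$.

### 6.1 With paging

**Theorem 6.1.** *Let $k=1$, $N\ge2n$ and $n\ge L^{20}$. Every $(n,C)$-test, even with paging, has*

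$$R=\Omega\big(N/n+(L/C)^2\big).$$

*Proof.* For the first term, choose $n$ random pool queries and give each one a document that matches only that query. Within $T$ queries, the test distinguishes this engine from the empty one with probability at most $Tn/N$. Hence $Tn/N\ge0.7$.

For the second term, we may assume that $L/C$ exceeds a large constant, that $L$ is even, and that $T\le L^2$. Put

$$a=4\lceil C\rceil,\qquad g=\lfloor L/(2a)\rfloor,\qquad J=L^{10},$$

and let $n'$ be the least multiple of $aLJ$ that is at least $n$.

We construct two random engines. Both use $n'$ *plain* queries and $L-1$ groups of $J$ *hubs*, which is at most $2n$ queries in all. These are named by a uniformly random bijection onto a fixed subset of the pool. The other pool queries match nothing, and we ignore them. Documents receive distinct, uniformly random identifiers.

**The honest engine.** Each plain query has one document of its own. For each group independently, permute the documents at random and cut them into $J$ equal blocks. The blocks are the result lists of the hubs in that group. Every document matches $L$ queries, and $|\mathcal D_V|=|\mathcal D|=n'$.

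**The strategic corpus.** There are $n'/a$ *core* documents, which own disjoint sets of $a$ plain queries. They are distributed among the hubs of the first $L-a$ groups as above.

In addition, take $g$ independent random partitions of the plain queries into blocks of size $L/2$. Each block defines a *filler* document. It matches the queries of the block and one random hub from each of the first $L/2$ groups. Thus every plain query is matched by $g$ fillers. The corpus has size

$$\frac{n'}a+\frac{2gn'}L\le\frac{2n'}a\le\frac nC.$$

**The strategy.** A query is *seen* once it is submitted or is matched by a shown document. At that moment the engine gives it one of three roles.

- A *private* query returns a single document.
- A *true hub* returns its block of core documents, in order.
- A *false hub* is a plain query that returns its fillers, omitting the one through which it was seen, if any.

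An unseen plain query that is submitted becomes private and returns its core document. When a document is shown, roles are assigned to its unseen queries as follows.

- Its hubs become true hubs.
- If it was shown on a true or false hub, one of its unseen plain queries, chosen uniformly, becomes private and returns this document.
- Its remaining plain queries become false hubs.

A false hub can supply at least $g-1$ pages. When these rules cannot be followed, the engine returns an empty page.

**An ideal process.** Both engines imitate the following process. An unseen submitted query is private and returns a new document, whose other $L-1$ queries are new hubs. Every new page of a hub shows a new document, whose other $L-1$ queries are new. One of them, chosen uniformly, is private for that document, and the rest are hubs. New names and identifiers are uniform among those not yet used.

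To compare the engines with this process, expose their random permutations and partitions only as needed. When an honest or core document is shown, expose its position in each of its groups. Call the following events *accidents*:

1. An unseen submitted query is a hub.
2. A newly shown document matches a seen query other than the one it is shown on.
3. A newly shown document is among the first $T$ in the block of a hub other than the one it is shown on.

At most $TL\le L^3$ queries are seen, and $O(L^3)$ exposures are made. Each exposure is uniform over the remaining possibilities, which are at least half of all possibilities. So it causes the three accidents with probabilities

$$O(JL/n),\qquad O(L^3/J+aL^3/n),\qquad O(TJa/n),$$

respectively. Each of these is $O(L^{-7})$, so an accident occurs with probability $O(L^{-4})$.

Until an accident, the explored structure is a forest of the ideal shape, with uniformly random names. Thus the honest engine can be coupled with the ideal process. So can the strategic engine, unless the test reads $g$ pages of a false hub.

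**False hubs are hard to find.** Label the hubs of the ideal process as true or false, following the strategy. Among the new hubs of a document, the false ones form a uniformly random subset, whose size is given in Table 2.

| Document shown on | New hubs | Of which false |
|---|---|---|
| an unseen query | $L-1$ | $a-1$ |
| a true hub | $L-2$ | $a-1$ |
| a false hub | $L-2$ | $L/2-2$ |

Table 2: Hidden labels in the ideal process.

The labels do not affect the ideal transcript, so we may draw them after it. Suppose a hub is false with probability $p$. Then a new hub of a document shown on it is false with probability at most $a/(L-2)+p/2$. By induction down the forest, every hub is false with probability at most $2a/(L-2)$, conditionally on the transcript.

The test reads $g$ or more pages of at most $T/g$ hubs. Therefore it accepts the strategic engine with probability at least

$$0.8-O(L^{-4})-\frac Tg\cdot\frac{2a}{L-2}.$$

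This must be at most $0.1$, since that bound holds for every fixed corpus of size at most $n/C$. Hence $T=\Omega(gL/a)=\Omega((L/C)^2)$. □

**Remark.** The bound survives if honest engines report exact hit counts. The strategic engine reports 1 for private queries and $n'/J$ for all hubs.

### 6.2 Without paging

**Theorem 6.2.** *Let $k=1$, $N=n$ and $100\,C\log_2^2n\le L\le n$. Every $(n,C)$-test that reads only first pages has $R\ge n/(10L)$.*

*Proof.* Suppose $T\le n/L$. The honest engine has one document for each query $q$ and ranks it first on $q$. This document matches $q$ and $L-1$ other queries, chosen uniformly and independently for each document. So every new query $q$ returns a new document whose content is a uniform $L$-set containing $q$. In both engines, identifiers are distinct and uniformly random, and repeated queries receive the same answer.

We now build the strategic engine. For each $L$-set $c$ and each tag $j\ge0$, create an independent Poisson number of documents with content $c$ and tag $j$. The mean of this number is $2\ln n/\binom{n-1}{L-1}$. The corpus consists of the documents with tags below $J=\lceil2\log_2n\rceil+1$. Its expected size is

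$$\frac{2Jn\ln n}L\le\frac{0.05\,n}C,$$

so its size is at most $n/C$ with probability at least $0.95$.

On a new query $q$, let $j(c)$ be the number of distinct earlier queries that belong to $c$. The *candidates* are the documents with content $c\ni q$ and tag $j(c)$. The engine picks a uniform candidate. It fails if there is none, or if the chosen tag is at least $J$.

Each class $(c,j)$ is inspected at most once, because $j(c)$ increases after an inspection. So, conditionally on the past, the candidate counts are independent Poisson variables with equal means and total mean $2\ln n$. A candidate exists with probability $1-n^{-2}$. Given that one exists, the chosen content is uniform, exactly as for the honest engine.

The chosen tag is at least $J$ with probability at most

$$\frac{T^J}{J!}\Big(\frac Ln\Big)^J\le\frac1{J!}\le n^{-2}.$$

Thus, with probability at least $0.8-0.05-2T/n^2>0.1$, the corpus has size at most $n/C$ and the test accepts. This contradicts Definition 3.2. □

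**Remark.** The honest engines in both proofs are easy to measure for an estimator that trusts them. They have at most $2|\mathcal D_V|$ nonempty queries, and the inverse degree estimator of [1] has second moment at most 2. So SumEst has constant relative variance on them, and reaches constant accuracy with $O(N/n+L)$ queries.

## 7 Making an arbitrary estimator manipulation-proof

We now drop the pool and the bound $L$. Let $\mathcal Q$ be any language of at most $2^\ell$ queries, so that $\ell$ is the length of a query in bits.

Let $\mathcal F$ be a nonempty family of corpora that is closed under subsets. Write $|\mathcal D|_{\mathcal F}$ for the largest size of a subset of $\mathcal D$ that belongs to $\mathcal F$. If $\mathcal F$ contains all corpora, this is $|\mathcal D|$. If $\mathcal F$ consists of the corpora without near-duplicates, it is a count of unique documents.

**Theorem 7.1.** *Let $1/n\le\varepsilon\le1/40$. Suppose that, on every honest engine with $|\mathcal D|\le n$, some estimator has query cost at most $R$, where $R\ge1$, and with probability at least $0.9$ outputs a value in*

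$$\big[\,|\mathcal D|_{\mathcal F}-\varepsilon n,\ |\mathcal D|+\varepsilon n\,\big].$$

*Put $H=200(k+\ell)R$. Then there is an estimator, using paging, whose output $Z$ has the following properties.*

1. *Against every strategic engine, $Z\le|\mathcal D|$ with probability at least $0.9$.*
2. *Against every honest engine with $|\mathcal D|\le n$, $Z\ge|\mathcal D|_{\mathcal F}-36\varepsilon n$ with probability at least $0.9$. The query cost is $O\big(H^2\varepsilon^{-5}\log(nH)\big)$.*

Put $m=\lceil8\varepsilon n\rceil\le9\varepsilon n$. If $\mathcal F$ has no member of size $m$, output 0. Otherwise, we first extract a weighted query pool from the given estimator. Say that $q$ *hits* $A$ if $q\cap A\ne\emptyset$.

**Lemma 7.2.** *There is a distribution $\mu$ on $\mathcal Q$ such that $1+\lambda\le Hh$, where*

$$h=\min_{A\in\mathcal F,\ |A|=m}\ \Pr_{q\sim\mu}[q\text{ hits }A],\qquad\lambda=\max_{|B|\le m}\ \mathbb E_{q\sim\mu}|q\cap B|.$$

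*Proof.* Consider the finite zero-sum game in which one player chooses $q$ and the other chooses a pair $(A,B_0)$, with $A\in\mathcal F$, $|A|=m$ and $|B_0|\le m$. The first player receives

$$H\cdot\mathbf 1[q\text{ hits }A]-1-|q\cap B_0|.$$

The lemma says that the value of this game is nonnegative. Suppose it is negative. By the minimax theorem, there is a random pair $(A,B_0)$ such that, with $\beta(q)=\mathbb E|q\cap B_0|$,

$$\Pr[q\text{ hits }A]\le\frac{1+\beta(q)}H\qquad\text{for all }q.\tag{1}$$

Form $B$ by including each document $x$ independently with probability $\Pr[x\in B_0]/10$. Then $|B|>m/4$ with probability at most $0.4$. If $\beta(q)\ge80(\ell+1)$, the Chernoff bound gives

$$\Pr\big[\,|q\cap B|\le\beta(q)/20\,\big]\le e^{-\ell-1}.$$

By a union bound over $\mathcal Q$, we can fix $B$ with $|B|\le m/4$ and

$$\beta(q)\le20|q\cap B|+80(\ell+1)\qquad\text{for all }q.\tag{2}$$

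Run the given estimator with the same coins on the corpora $B$ and $B\cup A$, using a fixed order of $\mathcal U$ that puts $B$ first. Both corpora have size at most $n$. A correct output is at most $3m/8$ on the first and at least $7m/8$ on the second. So the runs diverge with probability at least $0.8$.

They can diverge only if the run on $B$ reads a page that is not full, of a query $q$ that hits $A$. Reaching such a page takes $p_q=\lfloor|q\cap B|/k\rfloor+1$ queries. By (2),

$$1+\beta(q)\le101(k+\ell)\,p_q.$$

The run on $B$ is independent of $A$. Summing (1) over the queries whose lists it exhausts, the runs diverge with probability at most $101(k+\ell)R/H<0.8$. This is a contradiction. □

*Proof of Theorem 7.1.* Take $\mu$, $h$ and $\lambda$ from Lemma 7.2, and note that $\lambda\ge h>0$. Put

$$M=\Big\lceil\frac{40n}h\Big\rceil,\qquad\Lambda=\Big\lceil\frac{50M\lambda}{\varepsilon m}\Big\rceil,\qquad\tau=\Big\lceil\frac{100Mn}{m^2}\Big\rceil.$$

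Draw $q_1,\dots,q_M$ independently from $\mu$, and run `certify` on $\tau$ independent uniform indices. Let $X$ be $M/\tau$ times the number of successes. Output

$$Z=\min\{n,\ X-2m\}.$$

Property 1 is immediate if $|\mathcal D|>n$, so assume $|\mathcal D|\le n$. Splitting $\mathcal D$ into sets of size at most $m$ shows that $\mathbb E\sum_{x\in\mathcal D}\deg(x)\le M\lambda/\varepsilon$. By Markov's inequality and Proposition 4.1(1), with probability at least $0.98$,

$$|W|\le|\mathcal D|+m\le2n.\tag{3}$$

Let $Y$ be $M/\tau$ times the number of sampled indices that lie in $W$. Fix a list and ranks that satisfy (3). Then $Y$ has mean $|W|$ and variance at most $M|W|/\tau\le m^2/50$. So $\big|Y-|W|\big|\le m$ with probability at least $0.98$. By Lemma 4.2, $X\le Y$ against every strategic engine. This proves property 1.

For an honest engine, $X=Y$. Fix a largest $S\subseteq\mathcal D$ in $\mathcal F$. For each $m$-subset of $S$, the number of indices that hit it is binomial with mean at least $40n$. By the Chernoff bound, all these numbers exceed $n$, except with probability at most $2^ne^{-5n}<0.02$.

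On this event, if at least $m$ documents of $S$ are not taken, Proposition 4.1(2) gives $|W|>n$. Otherwise $|W|\ge|S|-m$. In both cases we obtain $Z\ge|S|-4m\ge|S|-36\varepsilon n$, with overall probability at least $0.94$.

Finally, each of $\Lambda\eta$, $|E(G)|$ and $\sum_{x\text{ taken}}\deg(x)$ is at most $\sum_{x\in\mathcal D}\deg(x)$. Lemma 4.4 therefore bounds the query cost by

$$\tau\Big(1+O\big(\Lambda\lambda\varepsilon^{-1}\log(nH)\big)\Big).$$

Substituting $\tau=O(1/(h\varepsilon^2))$, $\Lambda=O(H/\varepsilon^2)$ and $(1+\lambda)/h\le H$ completes the proof. □

## 8 Conclusions

Correcting for degree mismatch by probing relies on the engine's honesty. In the worst case, first pages alone cannot remove this reliance without a nearly linear number of queries. With paging, a locally computed matching removes it at cost $\tilde O(N/n+(L/C)^2)$, which is optimal up to logarithms in the range of Theorem 6.1.

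We have not determined the optimal dependence on $k$ and $\varepsilon$. Theorem 7.1 bounds queries only, since finding its distribution $\mu$ may be computationally hard. We also do not know whether the square in that theorem is necessary, because Theorem 6.1 concerns engines whose first pages cover the corpus, and not all honest engines.
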